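# How Compact Can Visit Counters Be in Average-Cost Q-Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Q-learning for long-run average cost gives each state-action pair its own learning rate, governed by the number of visits to that pair. Gosavi observed that this is impractical in large problems unless the counters can be stored compactly. We study how far they can be compressed. There are $d$ pairs, sampled independently with unknown probabilities that have a known lower bound. A step-size rule has $M\le d$ bits of memory, sees the visits but not the costs or Q-factors, and must give convergence even when the constant subtracted from the costs is wrong. We show that if the sampling may be sufficiently uneven, every such rule multiplies the worst-case asymptotic mean square error, on a family of one-state problems, by at least $(1-o(1))/r$, where
$$M/d=\log_2\left(1+r(1-r)^{(1-r)/r}\right).$$
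The right side is the capacity of the Z-channel. For $M\gg\log^2 d$, we construct a rule that attains the bound when the subtracted constant exceeds the optimal average cost by $o(1/\log d)$ standard deviations of the noise. In this regime, one bit per pair is asymptotically necessary and sufficient to match exact counters. Under the same sampling, the new rule finds an optimal policy in every finite weakly communicating Markov decision problem with bounded costs.

**Keywords:** Reinforcement Learning, Average Cost, Local Clocks, Memory Lower Bounds.

## 1 Introduction

Maintenance, inventory and queueing problems are often posed as Markov Decision Problems (MDPs) under the long-run average cost criterion. When the transition probabilities are hard to write down, Reinforcement Learning (RL) offers a way to work directly with a simulator. It keeps a Q-factor for every state-action pair and revises one factor after each simulated transition.

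Under average cost, the Q-factors drift unless the quantity $\rho$ subtracted from the costs equals the optimal average cost. A drift shared by all the factors does not affect the policy. In a simulator, however, some pairs are visited much more often than others, and with a common learning rate they drift faster. The standard remedy is to count the visits to each pair and let the count determine its learning rate.

Gosavi [11] assumes such counters in his Theorem 2. In his Remark 4, he points out that storing them works against the purpose of RL, unless a compact way of holding them is found. The remark raises a quantitative question. If only $M$ bits are available for all the counters, how much learning speed must be given up?

This paper offers two results on this question. Both concern independent sampling of $d$ pairs, and rules that, like counters, look only at the visits. Define
$$C(r)=\log_2\left(1+r(1-r)^{(1-r)/r}\right)\quad(0<r<1),\qquad C(1)=1. \tag{1}$$

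The first result is a lower bound. Suppose that the sampling probabilities may be sufficiently uneven and that a rule tolerates a wrong constant $\rho$. If its asymptotic mean square error on certain one-state problems is within a factor $1/r$ of the ideal, then it needs about $dC(r)$ bits. The rule may use arbitrary step sizes in $[0,1]$, the global iteration number, and unlimited randomness.

The second result is a rule with $(1+o(1))dC(r)+O(\log^2d)$ bits. It attains the factor $1/r$ asymptotically when the error in $\rho$ is $o(1/\log d)$ times the noise level, and it converges for every constant $\rho$. For a fixed nonzero error in $\rho$, our upper and lower bounds agree only up to a logarithmic factor.

Section 2 reviews related work. Section 3 sets up the model, and Section 4 describes the new rule. Section 5 collects two tools. Section 6 states and proves the main results. Section 7 tabulates the trade-off, Section 8 compares other rules, and Section 9 concludes.

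## 2 Overview of the Related Literature

Learning rates indexed by visit counts are often called *local clocks*. Borkar [5] used them to make asynchronous stochastic approximation follow the same differential equation as the synchronous scheme. They are used in the convergence theorems for relative value iteration Q-learning of Abounadi, Bertsekas and Borkar [1], and of Wan, Yu and Sutton [14, 16].

The closest work is that of Chen and Nanda [6]. They analyze Q-learning with nothing subtracted and, under a span contraction assumption, prove a mean square rate of $\tilde O(1/n)$ with exact counters. They also show that a common learning rate generally leads to the wrong limit. Antrobius and Zhang [2] show that differential temporal difference learning can diverge with a common learning rate. These results treat the two extremes, no counters and exact counters. We know of no earlier bound for the memory budgets in between.

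Approximate counters [12] and sketches [7] save space when the aim is to report counts. A step-size rule need not report any count, so lower bounds for counting do not apply to it. Raz and Zhan [13] prove a time-space trade-off for a coupon collector who must know when every coupon has appeared. A step-size rule need not know this either.

Several ingredients below are borrowed. The capacity formula (1) is classical, and [8] covers the information theory that we use. Our family of sets is a fractional version of the set-inclusion families of Fomin et al. [10]. The function (1) also arises in the approximate exhaustive search of Esmer et al. [9]. Representing the output of a channel by as many bits as its capacity is the idea of the reverse Shannon theorem [3]. Waiting times are a standard way to estimate inverse probabilities, and Wang and Ji [15] use them to weight clients in federated learning.

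## 3 Underlying Framework

### 3.1 Q-Learning for Average Cost

Consider a finite MDP with bounded, possibly random, costs and optimal average cost $\rho^*$. Number its state-action pairs $0,\dots,d-1$, where $d\ge3$. For $0<p\le1/d$, let $\mathcal P_p$ be the set of distributions $\mu$ on the pairs with $\mu_k\ge p$ for every $k$.

The visited pairs $X_0,X_1,\dots$ are drawn independently from some $\mu\in\mathcal P_p$. At step $n$ the simulator returns a cost $g_n$ and a next state $j_n$ for the pair $X_n$, and one Q-factor is updated:
$$Q^{n+1}(X_n)=(1-\alpha_n)Q^n(X_n)+\alpha_n\left[g_n-\rho+\min_vQ^n(j_n,v)\right]. \tag{2}$$
We call $\rho$ the *offset*. This is equation (14) of [11] with a constant offset. The case $\rho=0$ is equation (13) there, and is the update studied in [6].

### 3.2 Step-Size Rules with Finite Memory

An *$M$-bit rule* has a memory state $z_n$ in a set of at most $2^M$ elements. It starts from a fixed $z_0$ and operates by
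$$\alpha_n=f_n(z_n,X_n,\omega)\in[0,1],\qquad z_{n+1}=f'_n(z_n,X_n,\omega).$$
Here $\omega$ is a random tape, independent of the visits and transitions. The functions $f_n,f'_n$ are arbitrary measurable functions. They may depend on $d$ and $p$, but not on $\mu$. Neither $n$ nor $\omega$ is charged to the memory.

### 3.3 Test Problems and Slowdown

A *test problem* has one state and $d$ actions. Action 0 costs nothing. Every other action costs $\theta+\sigma\xi$, where $\sigma>0$ and $\xi=\pm1$ with equal probabilities. We take $Q^0=0$ and $0\le\rho\le\theta-\sigma$. Here $\rho^*=0$, and the error in the relative Q-factor of action $k\ge1$ is
$$e_n(k)=Q^n(k)-Q^n(0)-\theta .$$

A rule is *valid* if $e_n(k)\to0$ in probability for all test problems, all $k\ge1$ and all $\mu\in\mathcal P_p$. For $\kappa\ge0$, its *slowdown* is
$$R(\kappa)=\sup\ \limsup_{n\to\infty}\ \frac{np\,E[e_n(k)^2]}{\sigma^2},$$
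where the supremum is over $\mu\in\mathcal P_p$, $k\ge1$, and test problems with $\rho=\kappa\sigma$.

Exact counters, with step size $1/m$ at the $m$th visit, compute sample means when $\rho=0$. They therefore have $R(0)=1$. A slowdown of $R$ means that, asymptotically, $R$ times as many transitions are needed for the same worst-case accuracy.

Put $a_n(k)=\alpha_n\mathbf 1\{X_n=k\}$. For $k\ge1$, define
$$W_{s,n}(k)=a_s(k)\prod_{s<t<n}(1-a_t(k)),\qquad u_n(k)=1-\sum_{s<n}W_{s,n}(k),\qquad v_n(k)=\sum_{s<n}W_{s,n}(k)^2,$$
and
$$x_0(k)=0,\qquad x_{n+1}(k)=(1-a_n(k))x_n(k)+a_n(0). \tag{3}$$
These quantities depend only on the visits and the tape. Note that $x_n(k)\ge0$ and $u_n(k)=\prod_{s<n}(1-a_s(k))\in[0,1]$.

**Lemma 1:** *For every rule, $E[e_n(k)^2]\ge\sigma^2E[v_n(k)]$. For a valid rule, $E[u_n(k)]\to0$, $x_n(k)\to1$ in probability, and $R(\kappa)\ge1$.*

*Proof:* We have $Q^n(k)\ge Q^n(0)$ for all $n$, by induction. Indeed, an update of action 0 lowers its factor by $\alpha_n\rho$, and the target of any other update is at least $Q^n(0)+\theta-\sigma-\rho\ge Q^n(0)$. Hence
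$$e_{n+1}(k)=(1-a_n(k))e_n(k)+\rho\,(a_n(0)-a_n(k))+\sigma a_n(k)\xi_n, \tag{4}$$
and so
$$e_n(k)=\rho\,(x_n(k)-1)-(\theta-\rho)u_n(k)+\sigma\sum_{s<n}W_{s,n}(k)\xi_s .$$
The signs $\xi_s$ are independent of the visits and the tape, which gives the first claim.

The errors for $(\rho,\theta,\sigma)=(0,1,1)$ and $(0,2,1)$ differ by $u_n(k)$. Those for $(1,2,1)$ and $(0,1,1)$ differ by $x_n(k)-1$. This gives the two limits. Finally, if $\mu_k=p$, the Cauchy–Schwarz inequality gives $(1-E[u_n(k)])^2\le np\,E[v_n(k)]$. *Q.E.D.*

## 4 The New Rule

The rule discards some visits, so that every pair is used at exactly the same mean rate, close to $rp$. A pair $k$ should be accepted during a fraction of the time that is about $rp/\mu_k$. The rule does not store these fractions. It measures a small group of pairs, chooses a subset of the group to accept for a while, and forgets the measurements. The subset comes from the following family, whose existence is proved in the Appendix.

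**Lemma 2:** *For every integer $b\ge1$ and every $r\in(0,1]$, there is a family $\mathcal F$ of subsets of $\{1,\dots,b\}$ with*
$$\log_2|\mathcal F|\le bC(r)+O(\log(b+1))$$
*and the following property. For every $S\subseteq\{1,\dots,b\}$, there is a random $O\in\mathcal F$ such that $P(k\in O)=r\mathbf 1\{k\in S\}$ for all $k$. The implied constant is absolute.*

### 4.1 Parameters

Let $d$ be large and $1/d\le r\le1$. Set
$$H=\lceil(\ln d)^{1/7}\rceil,\qquad r'=\max(r,H^{-1/2}),\qquad G=\lceil r'H/r\rceil,$$
$$w=\lceil 9(\ln d)/p\rceil,\qquad L=H^2w,\qquad \ell=\lfloor(1-1/H)pL\rfloor .$$
Divide the pairs into $G$ groups, possibly empty, of size at most $b=\lceil d/G\rceil$. Identify each group with a subset of $\{1,\dots,b\}$, and take the family $\mathcal F$ of Lemma 2 for $b$ and $r'$. The rule stores a queue of $H$ members of $\mathcal F$, each referring to one group. Initially they are all empty sets.

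### 4.2 Steps of the Rule

A *round* treats one group as follows.

1. **Pilot window.** For $w$ steps, discard all visits. Count the visits to each pair $k$ of the group, stopping the count at $\ell$. Let $A_k$ be the count at the end.
2. **Main window.** For $L$ steps, use a visit exactly when its pair lies in one of the stored sets. Meanwhile continue the counts, still stopping at $\ell$, and let $B_k$ be the final count. Just before a uniformly chosen step of this window, record the set $S$ of pairs in the group whose counts are below $\ell$.
3. **Settlement.** Give each pair $k$ of the group a binomial debt, with $H(\ell-B_k+A_k)$ trials and success probability $r'$. Use a visit exactly when its pair has a positive debt, and reduce that debt by one. When all debts are zero, discard visits until the time is a multiple of $w$.
4. **Replacement.** Draw $O\in\mathcal F$ for the set $S$ as in Lemma 2. Add it to the queue and drop the oldest set.

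A *cycle* consists of $H$ passes through the $G$ groups in a fixed order, followed by $H$ rounds with an empty group. The rule is then back in its initial state. A discarded visit has step size 0. A visit used at step $n$ has step size
$$\gamma_n=\frac1{1+\lambda_0n},\qquad \lambda_0=(1-K_0/H)\,rp, \tag{5}$$
where $K_0$ is the absolute constant supplied by Lemma 7 below.

All random choices use fresh coins. In particular, the uniform step in the main window is selected as the window proceeds, with probability one over the number of remaining steps. Since windows begin at multiples of $w$, the rule only has to count blocks of $w$ steps. The position inside a block is $n \bmod w$.

## 5 The Z-Channel and Stochastic Approximation

### 5.1 The Z-Channel

Let $h$ be the binary entropy in bits. Consider an input bit that equals 1 with probability $q$, and an output bit that equals 1 with probability $P_i$ on input $i$. Their mutual information is
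$$I_q(P_1,P_0)=h(qP_1+(1-q)P_0)-qh(P_1)-(1-q)h(P_0).$$
The Z-channel is the case $P_0=0$.

**Lemma 3:** *(i) We have $C(r)=\max_qI_q(r,0)$. The ratio $C(r)/r$ is nondecreasing and tends to $1/(e\ln2)$ as $r\to0$.*

*(ii) For every $\varepsilon>0$ there is an $\eta\in(0,1/5)$ with the following property. For every $r\in(0,1]$ there is a $q\in(0,1)$ such that $I_q(P_1,P_0)\ge(1-\varepsilon)C(r)$ whenever $P_1\ge(1-3\eta)r$ and $P_0\le2\eta r$.*

*Proof:* With $y=qr$, we have $I_q(r,0)=h(y)-yh(r)/r$. This is largest when $y/(1-y)=2^{-h(r)/r}$. That value of $y$ is less than $r$, and the maximum is (1). Mutual information is convex in the channel, so $C$ is convex. Since $C(0+)=0$, the ratio $C(r)/r$ is nondecreasing. Its limit follows from (1).

For (ii), the function $I_q(rs,rt)/r$ extends continuously to $(r,q,s,t)\in[0,1]^4$, because the terms containing $\log r$ cancel. Choose $q$ to be the maximizer in (i). Uniform continuity and the bound $C(r)/r\ge1/(e\ln2)$ give an $\eta$, independent of $r$, such that
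$$I_q((1-3\eta)r,2\eta r)\ge(1-\varepsilon)C(r).$$
The affine map taking $P_0$ to $2\eta r$ and $P_1$ to $(1-3\eta)r$ maps $[0,1]$ into itself. It is therefore realized by randomly processing the output bit, which cannot increase the information. *Q.E.D.*

### 5.2 A Convergence Result of Yu, Wan and Sutton

Let $(TQ)(k)=E[g+\min_vQ(j,v)]$, where $(g,j)$ is a transition from the pair $k$. Write $\mathbf 1$ for the vector of ones. An MDP is *weakly communicating* if it has one closed communicating class and all other states are transient under every policy.

**Lemma 4:** *For a weakly communicating MDP, let $F(y)=Ty-y-y(0)\mathbf 1$. Let $c>0$, and let adapted sequences satisfy*
$$y_{m+1}=y_m+\frac c{m+1}\big(F(y_m)+\zeta_{m+1}+\epsilon_{m+1}\big).$$
*Suppose that $\zeta_{m+1}$ has conditional mean zero and conditional second moment at most a constant times $1+\|y_m\|^2$. Suppose also that $\|\epsilon_{m+1}\|/(1+\|y_m\|)\to0$ almost surely. Then $y_m$ converges almost surely to the compact set $\{F=0\}$, whose points satisfy $Ty=y+\rho^*\mathbf 1$.*

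This is Theorem 2.1 of [16], with every component updated in each iteration. Its hypotheses on $F$ are verified in [14] and in Section 4 of [16].

## 6 Analysis of Memory and Slowdown

We can now state the main results.

**Theorem 1:** *For every $\varepsilon>0$ there is a $c_\varepsilon>0$ such that the following holds. Let $r\in(0,1]$ and $dp\le c_\varepsilon r^4$. If a valid $M$-bit rule has $R(\kappa)\le1/r$ for some $\kappa\ge0$, then*
$$M\ge(1-\varepsilon)(d-2)\,C(r).$$

**Theorem 2:** *For all sufficiently large $d$, all $r\in[1/d,1]$ and all $p\in(0,1/d]$, the rule of Section 4 is valid and satisfies*
$$M\le(1+o(1))\,dC(r)+O(\log^2d),\qquad R(\kappa)\le(1+o(1))\,\frac{1+\kappa^2\ln^2d}{r}.$$
*The estimates are for $d\to\infty$ and are uniform in $r$, $p$ and $\kappa$.*

Let $R^*(d,M,\kappa)$ be the supremum over $p$ of the infimum of $R(\kappa)$ over valid $M$-bit rules.

**Corollary:** *Let $d\to\infty$ with $M\le d$, $M/\log^2d\to\infty$ and $\kappa=o(1/\log d)$. Define $r$ by $C(r)=M/d$. Then*
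$$R^*(d,M,\kappa)=\frac{1+o(1)}r .$$
*In particular, $R^*\to1$ if and only if $M/d\to1$, and $R^*\sim d/(eM\ln2)$ if $M=o(d)$.*

The new rule also works outside the test problems, and with a changing offset.

**Theorem 3:** *Use the rule of Section 4 in (2), with independent visits from $\mu\in\mathcal P_p$, on a finite weakly communicating MDP with bounded costs. Replace $\rho$ by any adapted sequence with $|\rho^n|\le K$ and $|\rho^{n+1}-\rho^n|\le K(n+1)^{-1/2}$ for a constant $K$. Then, almost surely, the distance from $Q^n$ to $\{Q:TQ=Q+\rho^*\mathbf 1\}$ tends to zero, and all greedy policies are eventually optimal.*

This covers every constant offset. It also covers the running average (16) of [11] when its step sizes lie in $[0,1]$ and are $O(n^{-1/2})$.

### 6.1 Proof of Theorem 1

We show that accuracy forces rare pairs to be offered large steps often, while validity forces frequent pairs to be offered them seldom. The memory must then carry information about which pairs are rare.

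Take $\eta$ from Lemma 3 and put $c_\varepsilon=\eta^4/1600$. For a set $S$ with $1\in S\subseteq\{1,\dots,d-1\}$, let $\mu^S$ give probability $p$ to each pair in $S$ and divide the remainder equally among the others. Each pair outside $S$ then has probability at least $1/d$.

In this subsection, $d$ and $p$ are fixed and $n\to\infty$. By Lemma 1,
$$E[v_n(k)]\le\frac{1+o(1)}{rpn}\qquad(k\ge1). \tag{6}$$
For a horizon $n$, call the pair $k$ *open* at step $s<n$ if $f_s(z_s,k,\omega)\ge\eta/(pn)$. This event is determined before $X_s$ is drawn. Let
$$\pi_n^S(k)=\frac1n\sum_{s<n}P(k\text{ is open at step }s)$$
when the visits have distribution $\mu^S$.

#### 6.1.1 Rare Pairs

**Lemma 5:** *If $k\in S$, then $\liminf_n\pi_n^S(k)\ge(1-\eta)^2r$.*

*Proof:* Let $N$ count the steps $s<n$ at which $k$ is both open and visited. Then $E[N]=pn\,\pi_n^S(k)$. Every other visit to $k$ has $W_{s,n}(k)\le\eta/(pn)$, so those visits have total expected weight at most $\eta$. By the Cauchy–Schwarz inequality,
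$$1-E[u_n(k)]-\eta\le E\sqrt{Nv_n(k)}\le\sqrt{E[N]\,E[v_n(k)]}.$$
The claim follows from (6) and Lemma 1. *Q.E.D.*

#### 6.1.2 Frequent Pairs

**Lemma 6:** *If $k\ge2$ and $k\notin S$, then $\limsup_n\pi_n^S(k)\le\eta r$.*

*Proof:* Let $J=\lceil64/(\eta^2r^3)\rceil$. For $0\le i<J$, consider the interval $[s,t)$ with $s=\lfloor in/J\rfloor$ and $t=\lfloor(i+1)n/J\rfloor$. Sums and products over $m$ below run over this interval.

We first use the rare pair 1 to bound the total step given to pair 0. Let $\Pi=\prod_m(1-a_m(1))$. Since $1-\Pi=\sum_mW_{m,t}(1)$, the Cauchy–Schwarz inequality and (6) give
$$E[1-\Pi]\le\sqrt{p(t-s)E[v_t(1)]}\le\frac1{\sqrt{r(i+1)}}+o(1).$$
Let $\mathcal E$ be the event that $\Pi\ge1/2$, $x_t(1)\le2$ and $x_s(k)\le2$. By Markov's inequality and Lemma 1,
$$P(\mathcal E^c)\le\frac2{\sqrt{r(i+1)}}+o(1).$$
Equation (3) gives $x_t(1)\ge\Pi\sum_ma_m(0)$. Thus $\sum_ma_m(0)\le4$ on $\mathcal E$. Summing (3) for the pair $k$, we find that on $\mathcal E$,
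$$\sum_ma_m(k)x_m(k)=\sum_ma_m(0)+x_s(k)-x_t(k)\le6. \tag{7}$$

Let $\chi_m$ indicate that $k$ is open at step $m$ and $x_m(k)\ge1/2$. By (7), on $\mathcal E$,
$$\sum_m\chi_m\mathbf 1\{X_m=k\}\le12pn/\eta .$$
Since $\chi_m$ is determined before $X_m$, the sum $\sum_m\chi_m(\mathbf 1\{X_m=k\}-\mu_k)$ has second moment at most $n$. Using $\mu_k\ge1/d$, we obtain
$$E\sum_m\chi_m\le\frac{12dpn}\eta+d\sqrt n+(t-s)P(\mathcal E^c).$$

Now add over the $J$ intervals. By Lemma 1, the expected number of steps before $n$ with $x_m(k)<1/2$ is $o(n)$. Also $\sum_{i=1}^Ji^{-1/2}\le2\sqrt J$. Therefore
$$\limsup_n\pi_n^S(k)\le\frac{12Jdp}\eta+\frac4{\sqrt{rJ}} .$$
Each term is at most $\eta r/2$, because $64\le J\eta^2r^3\le65$ and $dp\le\eta^4r^4/1600$. *Q.E.D.*

#### 6.1.3 The Information in the Memory

There are finitely many sets $S$. We can thus fix one $n$ such that, for all $S$ and all $k\ge2$,
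$$\pi_n^S(k)\ge(1-3\eta)r\ \text{ if }k\in S,\qquad \pi_n^S(k)\le2\eta r\ \text{ if }k\notin S. \tag{8}$$

Take $q$ from Lemma 3. Make $S$ random by letting the indicators $S_k=\mathbf 1\{k\in S\}$, $2\le k<d$, be independent with mean $q$. Run the rule under $\mu^S$, and let $\tau$ be an independent uniform element of $\{0,\dots,n-1\}$.

Let $O_k$ indicate that $k$ is open at step $\tau$. It is a function of $(z_\tau,\tau,\omega)$. Since $(\tau,\omega)$ is independent of $S$, and the $S_k$ are independent,
$$M\ge I(S;z_\tau\mid\tau,\omega)=I(S;z_\tau,\tau,\omega)\ge\sum_{k=2}^{d-1}I(S_k;z_\tau,\tau,\omega)\ge\sum_{k=2}^{d-1}I(S_k;O_k).$$
By (8) and Lemma 3, every term in the last sum is at least $(1-\varepsilon)C(r)$. This proves Theorem 1. *Q.E.D.*

### 6.2 Proof of Theorem 2

#### 6.2.1 Memory

We have $b\le rd/(r'H)+1$. By Lemma 2, the queue takes at most
$$H\big(bC(r')+O(\log d)\big)\le rd\,\frac{C(r')}{r'}+O(\log^2d)$$
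bits. Either $r'=r$ or $r'=H^{-1/2}\to0$. In both cases Lemma 3(i) gives $C(r')/r'\le(1+o(1))C(r)/r$.

The counts, the debts and the set $S$ are kept only for the current group. They take
$$O(b\log(H\ell))=O\big((rdH^{-1/2}+1)\log\log d\big)=o(dC(r))+O(\log d)$$
bits. The position in the cycle takes $O(\log d)$ bits, and it determines the groups to which the stored sets refer. This gives the stated bound on $M$.

#### 6.2.2 Visits Used in a Cycle

The cycles are independent and identically distributed. Let $\Theta$ be the length of a cycle, and $N(k)$ the number of visits to $k$ used in it.

**Lemma 7:** *Put $\nu=r'H^2\ell$. There is an absolute constant $K_0$ such that, for every $\mu\in\mathcal P_p$ and every $k$,*
$$E[N(k)]=\nu,\qquad \frac{\nu}{E[\Theta]}\ge\left(1-\frac{K_0}H\right)rp,\qquad E[N(k)^2]\le K_0H^6(\ln d)\,\nu .$$

*Proof:* Consider a round that treats the group of $k$. Let $Y_1$ be the debt of $k$. Let $Y_2$ be the number of visits to $k$ used because of the set $O$ drawn in that round. This set stays in force for the next $H$ main windows. Since $G\ge H$, no pair lies in two stored sets at once. So $N(k)$ is a sum of $H$ variables, each distributed as $Y_1+Y_2$.

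*The mean.* In the main window, the count of $k$ increases with probability $\mu_k$ at each step that begins with the count below $\ell$. The expected number of such steps is $L\,P(k\in S)$. Hence
$$E[B_k-A_k]=\mu_kL\,P(k\in S). \tag{9}$$
It follows that
$$E[Y_2]=r'P(k\in S)\,HL\mu_k=r'H\,E[B_k-A_k],\qquad E[Y_1]=r'H\big(\ell-E[B_k-A_k]\big).$$
Their sum is $r'H\ell$, whatever $\mu_k$ is. This proves the first claim.

*The length.* We use the binomial bounds of Appendix A.1 and $pw\ge9\ln d$. Each of the following events has probability at most $d^{-3}$:

- $A_k>2\mu_kw$;
- $B_k<\ell$;
- $k$ is visited fewer than $2H\mu_kw$ times in the $4Hw$ steps after the main window.

If none occurs, the debt is at most $HA_k\le2H\mu_kw$ and is paid within $4Hw$ steps. In any case, the debt remaining at that time is at most $H\ell$, and its expected payment time is at most $H\ell/p\le HL$. Adding these excess times over the pairs, the expected length of the settlement is at most
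$$4Hw+3d^{-2}HL+w=O(L/H).$$
Therefore $E[\Theta]\le H(G+1)L(1+O(1/H))$. The second claim follows, since $\ell=(1-O(1/H))pL$ and $G+1\le(1+2/H)r'H/r$.

*The second moment.* Since $Y_1\le H\ell$, we have $E[Y_1^2]\le r'H^2\ell^2$. Also
$$E[Y_2^2]\le r'P(k\in S)\big(HL\mu_k+H^2L^2\mu_k^2\big),$$
and $\mu_kL\,P(k\in S)\le\ell$ by (9).

If $\mu_kw\le2\ell$, then $L\mu_k\le2H^2\ell$, so $E[Y_2^2]=O(r'H^4\ell^2)$. If $\mu_kw>2\ell$, then
$$P(k\in S)\le P(A_k<\ell)\le e^{-\mu_kw/8},$$
so $H^2L^2\mu_k^2P(k\in S)=O(H^6)$. As $\ell\ge H$, the same bound on $E[Y_2^2]$ holds.

By the Cauchy–Schwarz inequality, $E[N(k)^2]=O(r'H^6\ell^2)=O(H^4\ell\nu)$. Finally, $\ell=O(H^2\ln d)$. *Q.E.D.*

#### 6.2.3 Mean Square Error

The process $Z_n=(z_n,\ n\bmod w)$ is a finite, time-homogeneous Markov chain that returns to its initial state after each cycle. The next lemma applies to any rule with this structure that either uses or discards each visit.

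**Lemma 8:** *Suppose that $E[N(k)]=E[N(0)]=\nu$, and that used visits have step size $\gamma_n=1/(1+\lambda_0n)$, where $0<\lambda_0\le\lambda:=\nu/E[\Theta]$. Put $\Phi=E[(N(k)-N(0))^2]/\nu$. Then, on every test problem,*
$$\limsup_nnE[e_n(k)^2]\le\frac{\sigma^2+\rho^2\Phi}{\lambda_0}.$$

*Proof:* We use the standard Poisson equation method [4]. Implied constants in this proof may depend on everything except $n$.

Let $D_n(k)$ indicate that a visit to $k$ is used at step $n$, and put
$$U_n=\rho(D_n(0)-D_n(k))+\sigma D_n(k)\xi_n .$$
Writing $e_n$ for $e_n(k)$, equation (4) becomes $e_{n+1}=e_n+\gamma_n(U_n-D_n(k)e_n)$.

The chain $Z_n$ is irreducible on its reachable states. The stationary means of $D_n(k)$ and $U_n$ are $\lambda$ and 0. Hence there are functions $\phi,\psi$ such that
$$\delta_n=D_n(k)-\lambda+\phi(Z_{n+1})-\phi(Z_n),\qquad \delta'_n=U_n+\psi(Z_{n+1})-\psi(Z_n)$$
are bounded martingale differences.

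Over a cycle, $\sum\delta'_n=\sum U_n$, and this sum has second moment $\nu V$, where $V=\sigma^2+\rho^2\Phi$. By optional stopping and the renewal reward theorem, the Cesàro averages of $E[(\delta'_n)^2]$ tend to $\lambda V$.

Put $\hat e_n=(1-\gamma_n\phi(Z_n))e_n+\gamma_n\psi(Z_n)$. Since $\gamma_{n+1}-\gamma_n=O(\gamma_n^2)$, substitution gives, for large $n$,
$$\hat e_{n+1}=(1-\lambda\gamma_n)\hat e_n+\gamma_n(\delta'_n-\delta_n\hat e_n)+O(\gamma_n^2)(1+|\hat e_n|).$$
Thus $s_n=E[\hat e_n^2]$ satisfies
$$s_{n+1}=(1-2\lambda\gamma_n)s_n+\gamma_n^2\Big(E[(\delta'_n)^2]+O(s_n+\sqrt{s_n}+\gamma_n)\Big).$$
In particular $s_{n+1}\le(1-\lambda\gamma_n)s_n+O(\gamma_n^2)$ for large $n$, so $s_n\to0$. With $c=\lambda/\lambda_0\ge1$, the recursion now reads
$$s_{n+1}=\left(1-\frac{2c}n\right)s_n+\frac{E[(\delta'_n)^2]+o(1)}{\lambda_0^2n^2}.$$
Multiply by $(n+1)^{2c}$, add over $n$, and use summation by parts with the Cesàro limit. This yields
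$$ns_n\to\frac{\lambda V}{\lambda_0^2(2c-1)}=\frac c{2c-1}\cdot\frac V{\lambda_0}\le\frac V{\lambda_0}.$$
The limit of $nE[e_n^2]$ is the same, because $e_n-\hat e_n=O(\gamma_n)(1+|\hat e_n|)$. *Q.E.D.*

For the new rule, Lemma 7 gives $\lambda\ge\lambda_0$ and $\Phi\le4K_0H^6\ln d$. The latter is at most $\ln^2d$ for large $d$. Lemma 8 and (5) now give validity and the bound on $R(\kappa)$. This proves Theorem 2. *Q.E.D.*

### 6.3 Proof of the Corollary

Fix $\varepsilon\in(0,1/2)$. Lemma 3(i) gives $C((1-\varepsilon)r)\le(1-\varepsilon)M/d$ and $r\ge M/d$. For large $d$, Theorem 2 with $(1-\varepsilon)r$ in place of $r$ therefore supplies an $M$-bit rule for every $p$. Its slowdown is at most $(1+o(1))/((1-\varepsilon)r)$.

Conversely, put $r_1=r/(1-2\varepsilon)$. If $r_1>1$, Lemma 1 gives $R^*\ge1/r_1$. Otherwise choose $p\le c_\varepsilon r_1^4/d$. By Theorem 1, a valid rule with $R(\kappa)\le1/r_1$ would satisfy
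$$M\ge(1-\varepsilon)(d-2)C(r_1)\ge\frac{1-\varepsilon}{1-2\varepsilon}\cdot\frac{d-2}d\,M,$$
which is false for large $d$. So again $R^*\ge1/r_1$. Let $\varepsilon\to0$. The last two assertions follow from $C(1)=1$ and Lemma 3(i). *Q.E.D.*

### 6.4 Proof of Theorem 3

Let cycle $m$ start at step $t_m$ and have length $\Theta_m$. A cycle length is a return time of a finite Markov chain, so it has an exponential tail. Hence, almost surely, $\Theta_m=O(\log m)$ and $t_m=mE[\Theta]+O(m^{2/3})$. With $c=\nu/(\lambda_0E[\Theta])$, it follows that
$$\nu\gamma_{t_m}=\frac c{m+1}\big(1+O(m^{-1/3})\big). \tag{10}$$

Write $Q_m=Q^{t_m}$ and $sp(Q)=\max Q-\min Q$. Define
$$\Xi_m(k)=\sum_n\left[g_n-\rho^{t_m}+\min_vQ_m(j_n,v)-Q_m(k)\right],$$
where the sum is over the visits to $k$ used in cycle $m$. The rule does not see the transitions. By Lemma 7, the conditional mean of $\Xi_m$ at the start of the cycle is therefore
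$$\bar\Xi_m=\nu\,(TQ_m-Q_m-\rho^{t_m}\mathbf 1).$$
Moreover, $\|\Xi_m\|$ is at most a constant times $\Theta_m(1+sp(Q_m))$.

Each update changes one entry by $O(\gamma_n)(1+sp(Q^n))$. Thus, during cycle $m$, the table stays within $O(m^{-1}\log m)(1+sp(Q_m))$ of $Q_m$. During the same cycle, the offset changes by $O(m^{-1/2}\log m)$, and the step size changes by a factor $1+O(m^{-1}\log m)$. Together with (10), these estimates give
$$Q_{m+1}=Q_m+\frac c{m+1}\left(\frac{\Xi_m}\nu+\epsilon_{m+1}\right),\qquad \frac{\|\epsilon_{m+1}\|}{1+sp(Q_m)}\to0\quad\text{a.s.}$$

Put $y_m=Q_m+b_m\mathbf 1$, where $b_0=0$ and
$$b_{m+1}=b_m+\frac c{m+1}\big(\rho^{t_m}-y_m(0)\big).$$
Then $Ty_m-y_m=TQ_m-Q_m$ and $sp(Q_m)\le2\|y_m\|_\infty$. So $y_m$ satisfies the hypotheses of Lemma 4, with $\zeta_{m+1}=(\Xi_m-\bar\Xi_m)/\nu$.

The solution set of $TQ=Q+\rho^*\mathbf 1$ is unchanged by adding constants, and the movement inside a cycle tends to zero. This proves the first assertion. A deterministic policy that is greedy infinitely often is, by compactness, greedy for a solution of this equation, and hence is optimal. There are finitely many such policies, so the second assertion follows. *Q.E.D.*

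### 6.5 Some Remarks on the Results

- **Remark 1:** The proof of Theorem 1 does not use the way in which the memory is updated. The bound remains true if $z_n$ is written by an observer who knows $\mu$, the tape and all earlier visits. In the regime of the Corollary, having to learn the frequencies thus costs no additional memory to first order.

- **Remark 2:** Some unevenness is necessary in Theorem 1. If $p=1/d$, the sampling is known to be uniform, and Lemma 8 shows that a common learning rate is valid with $R(0)=1$. We have not optimized the condition $dp\le c_\varepsilon r^4$.

- **Remark 3:** The lower bound concerns the update (2) with a constant offset. It does not cover rules that inspect costs or Q-factors, or algorithms that compute the offset from the Q-factors. The memory $M$ excludes the storage of the Q-factors themselves.

- **Remark 4:** The new rule serves to show that the lower bound is sharp. Its family $\mathcal F$ comes from a probabilistic argument, and its lower-order terms decay slowly. We make no claim about its performance at practical problem sizes.

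## 7 Numerical Values

The following table evaluates (1). It gives the limiting number of bits per pair needed for each slowdown, under the conditions of the Corollary.

| Slowdown $1/r$ | 1 | 10/9 | 4/3 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| Bits per pair $C(r)$ | 1 | 0.763 | 0.558 | 0.322 | 0.145 | 0.0548 | 0.00532 |

For example, doubling the simulation effort lowers the requirement from one bit per pair to $\log_2(5/4)$ bits. When memory is scarce, the slowdown is approximately $0.531\,d/M$.

## 8 Other Step-Size Rules

**A common learning rate.** The rule $\alpha_n=1/(1+pn)$ needs no memory. When $\rho=0$, the proof of Lemma 8 does not involve pair 0, and it gives $R(0)\le1$. By Theorem 1, this rule is not valid for small $p$, in agreement with [6]. Memory is needed only when accuracy and validity are required together.

**One group at a time.** Split the pairs into groups of at most $b$. Use the first visit to each pair of the current group, and move on when all have been seen. This takes $b+\lceil\log_2d\rceil$ bits, and a cycle has mean length at most $\lceil d/b\rceil(1+\ln b)/p$. Let $\lambda_0$ be the reciprocal of this bound. Lemma 8, with $\nu=1$ and $\Phi=0$, gives
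$$R(\kappa)\le\lceil d/b\rceil(1+\ln b)\qquad\text{for every }\kappa .$$
So for $3\log_2d\le M\le d$, the lower bound on $R^*$ from Theorem 1 is within a factor $O(\log M)$ of the truth at every offset.

## 9 Conclusions

Under independent sampling, the counters discussed in Remark 4 of [11] can be replaced by a finite memory without losing convergence to an optimal policy. The price in sample size has a lower bound given by the capacity of the Z-channel. On the test problems, this bound is asymptotically attained when the offset is close to the optimal average cost.

Three questions remain. (i) What is the exact slowdown when $\kappa>0$ is fixed and $d\to\infty$? (ii) What replaces (1) when the sampling probabilities are within a fixed factor of each other? (iii) Can the same bound be attained along a single trajectory whose exploration depends on the Q-factors?

## A Appendix

### A.1 Binomial Bounds

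If $Y$ is binomial with $n$ trials and mean $m$, then for $0<t<1$,
$$P(Y\ge2m)\le e^{-m/3},\qquad P(Y\le(1-t)m)\le e^{-t^2m/2},\qquad P(Y\le m-tn)\le e^{-2nt^2}.$$

### A.2 Proof of Lemma 2

We first construct a family with a one-sided property: for every $S$, some distribution on the members of $\mathcal F$ contained in $S$ includes each $k\in S$ with probability *at least* $r$.

Fix $s\in\{1,\dots,b\}$ and put $t=\min(s,\lceil rs\rceil+1)$. Draw
$$\left\lceil16b^3\binom bt\Big/\binom st\right\rceil$$
independent uniform subsets of $\{1,\dots,b\}$ of size $t$. For a given $S$ of size $s$, at least $8b^3$ of them lie in $S$, except with probability at most $e^{-2b^3}$.

Given their number, those lying in $S$ are independent uniform $t$-subsets of $S$. If $t=s$, they all equal $S$. Otherwise $t/s\ge r+1/b$. Given that there are at least $8b^3$ of them, the fraction containing a fixed $k\in S$ is then below $r$ with probability at most $e^{-16b}$.

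Since $2^b(e^{-2b^3}+be^{-16b})<1$, some outcome works for all $S$ of size $s$ and all $k\in S$. Let $\mathcal F$ consist of the empty set and the sets obtained for $s=1,\dots,b$. It has the one-sided property.

To bound its size, use $2^{sh(t/s)}/(s+1)\le\binom st\le2^{sh(t/s)}$, the inequality $|h(x)-h(y)|\le h(|x-y|)$, and $|t-rs|\le2$. These give
$$\log_2\left(\binom bt\Big/\binom st\right)\le b\,h(rs/b)-s\,h(r)+O(\log(b+1)).$$
The first two terms equal $bI_{s/b}(r,0)$, which is at most $bC(r)$. This proves the bound on $|\mathcal F|$.

It remains to make the probabilities exactly $r$. Let $\mathcal K$ be the convex hull of the indicator vectors of the members of $\mathcal F$. For any $c\in\mathbb R^b$, apply the one-sided property to the set $\{k:c_k>0\}$. It gives
$$\max_{y\in\mathcal K}\langle c,y\rangle\ge r\sum_k\max(c_k,0)=\max_{y\in[0,r]^b}\langle c,y\rangle .$$
By the separating hyperplane theorem, $[0,r]^b\subseteq\mathcal K$. In particular, $r$ times the indicator vector of any $S$ is a convex combination of indicator vectors of members of $\mathcal F$. The coefficients of this combination form the required distribution. *Q.E.D.*
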